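# A Sharp Independence Threshold for Quadratic Estimation of a Quadratic Functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho and Nussbaum found the asymptotically best quadratic estimate of $\int (f^{(k)})^2$ from equispaced noisy samples of a periodic function in a Sobolev ball of order $m$. We treat the nonregular case, integers $k<m\le 2k$, when the noise law is known only to be $d$-wise independent Gaussian with a given variance. For $4\le d\le 11$ their estimate is asymptotically minimax, constant included, among all measurable estimates. For $d\ge12$ it is not, since a polynomial of degree six does better. For $d=2,3$ the optimal rate is slower. It follows that, with fully independent noise, six is the lowest polynomial degree that improves their constant.

**Key Words and Phrases.** Exact Minimax Constant. Limited Independence. Moment Problem. Quadratically Convex Sets. Hermite Polynomials.

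# 1 Introduction

Let the data be

$$v_u=f(t_u)+\sigma z_u,\qquad t_u=-\pi+2\pi u/n,\qquad u=1,\dots,n,$$

with $\sigma>0$ fixed and known. The function $f$ belongs to $\mathcal F_m$, the class of $2\pi$-periodic functions with $f^{(m-1)}$ absolutely continuous and $\int_{-\pi}^{\pi}(f^{(m)})^2\le1$. The target is $Q(f)=\int_{-\pi}^{\pi}(f^{(k)})^2$, and the loss is squared error. We take integers $k<m\le2k$, which are those for which

$$r=\frac{4m-4k}{4m+1}\in(0,1/2).$$

For independent standard normal $z_u$, Donoho and Nussbaum (1990), hereafter DN, showed that the minimax risk among quadratic estimates satisfies

$$R_Q^*(n)\sim\frac1{4(1-r)}\left(\frac{8r\epsilon^4}{2k+2m+1}\right)^{r},\qquad \epsilon^2=\frac{2\pi\sigma^2}{n}.\tag{1}$$

They also showed that no estimate has a better rate. Related rates are due to Bickel and Ritov (1988) and Fan (1991). Later work covers adaptation (Efromovich and Low, 1996; Laurent and Massart, 2000), sets that are not quadratically convex (Cai and Low, 2005), and correlated Gaussian noise (Wang, Yang and Tsybakov, 2024). In the nonregular case, the lower bounds over all estimates that we know of match (1) only up to a constant factor.

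The risk of a quadratic estimate involves at most four errors at a time. We ask how much more independence must be assumed before any estimate can improve on (1).

Let $\mathcal I_d$ be the class of noise laws under which any $d$ coordinates are independent standard normal variables. Let $\mathcal M_d\supset\mathcal I_d$ be the class under which every polynomial of degree at most $d$ has its standard Gaussian expectation. For $d=\infty$ both classes consist of the independent Gaussian law. Put

$$R_d(n)=\inf_{\hat Q}\ \sup_{f\in\mathcal F_m}\ \sup_{P\in\mathcal I_d}E(\hat Q(\mathbf v)-Q(f))^2,$$

where the infimum is over all measurable estimates. With $Z$ standard normal, define

$$\tau^2=\frac r{1-r},\qquad \lambda(r)=(1+\tau^2)\,e^{-\tau^2/2}\,E\operatorname{sech}(\tau Z).\tag{2}$$

**Theorem 1** *Let $k<m\le2k$ be integers, and let $n\to\infty$.*

*(a) If $4\le d\le11$, then $R_d(n)\sim R_Q^*(n)$.*

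*(b) If $12\le d\le\infty$, then*

$$\lambda(r)\le\liminf\frac{R_d(n)}{R_Q^*(n)}\le\limsup\frac{R_d(n)}{R_Q^*(n)}\le1-\frac{r^3}{150}.$$

*A polynomial of degree six in the data satisfies the upper bound.*

*(c) If $d=2$ or $3$, then $R_d(n)\asymp n^{-(4m-4k)/(2m+1)}$.*

*All three statements also hold with $\mathcal M_d$ in place of $\mathcal I_d$.*

A polynomial estimate of degree five has the same risk under every law in $\mathcal I_{11}$. This gives a conclusion about DN's original model.

**Corollary** *For independent Gaussian noise and integers $k<m\le2k$, the minimax risk among polynomials of degree at most five is asymptotic to $R_Q^*(n)$. Among polynomials of degree at most six it is at most $(1-r^3/150+o(1))R_Q^*(n)$.*

The gain available in (b) is limited. The inequality $\operatorname{sech}t\ge e^{-t^2/2}$ gives $\lambda(r)\ge\sqrt{2/e}>0.85$, and Taylor expansion gives $\lambda(r)=1-\frac23r^3+O(r^4)$. The best relative gain is thus below 15 percent and of exact order $r^3$. We do not determine the exact constant for $d\ge12$.

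In (a) the noise law is unknown, and our lower bound pairs different noise laws with different signals. These laws have densities, relative to independent Gaussian noise, that are bounded uniformly in $n$. No test can consistently tell them from independent noise.

The threshold comes from a moment problem. Eleven moments of the noise fix five moments of a quadratic statistic. Five moments leave room for a distribution that makes the Bayes rule nearly affine in that statistic, and six do not. The distribution we construct is nonnegative exactly when $\tau\le1$, that is, $r\le1/2$. Theorem 2 shows that, for the classes $\mathcal M_d$, the same threshold holds on general quadratically convex sets with a power-law modulus and asymptotically homogeneous variance.

Several ideas are borrowed. Widening a class of distributions until a simple rule is minimax goes back to Hodges and Lehmann (1950). For linear functionals, Sacks and Strawderman (1982) found nonlinear improvements on minimax linear rules, and Donoho (1994) bounded such improvements in general. Benjamini, Gurel-Gurevich and Peled (2012) connect limited independence with the classical moment problem, and Diakonikolas, Kane and Nelson (2010) study quadratic forms under limited independence. The Gaussian limit for likelihood ratios of random-sign priors is standard in testing (Ermakov, 1990; Ingster and Suslina, 2003). The bound $\lambda(r)$ follows directly from that limit, and we claim no novelty for it.

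Sections 2–4 treat a sequence model, and Section 5 returns to sampled data. The closing section examines $d\le3$. Proofs of the lemmas are collected in the appendix.

# 2 The Sequence Model

Let $y_i=\theta_i+\epsilon z_i$ for $i\ge1$, and let $Q(\theta)=\sum q_i\theta_i^2$ with $q_i\ge0$. The set $\Theta\subset l_2$ is closed, bounded, convex and *orthosymmetric*, meaning invariant under changes of sign of the coordinates. It is also *quadratically convex*: writing $\theta^2=(\theta_i^2)$, the set $\mathbf X=\{\theta^2:\theta\in\Theta\}$ is convex.

If $0\le x'\le x$ and $x\in\mathbf X$, then $x'\in\mathbf X$. DN's modulus of continuity therefore equals

$$\omega(\delta)=\sup\{\langle q,x\rangle:x\in\mathbf X,\ \|x\|\le\delta\}.$$

We assume that

$$\omega(\delta)\sim c_0\delta^r\quad(\delta\to0),\qquad c_0>0,\quad 0<r<1/2,\tag{3}$$

and define $\tau$ and $\lambda(r)$ by (2). The first lemma restates DN's Theorem 3 in the form we need.

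**Lemma 1** *For each $\epsilon$ there is an $x\in\mathbf X$ such that the quantities*

$$\tau_\epsilon^2=\frac{\|x\|^2}{8\epsilon^4},\qquad\beta=\frac{\langle q,x\rangle}{1+\tau_\epsilon^2},\qquad\hat q=\frac{\beta x}{8\epsilon^4}\tag{4}$$

*satisfy*

$$0\le\langle q-\hat q,x'\rangle\le\langle q-\hat q,x\rangle=\beta,\qquad x'\in\mathbf X.\tag{5}$$

*As $\epsilon\to0$, we have $\tau_\epsilon\to\tau$, and $\beta/\epsilon^{2r}$ has a finite positive limit.*

DN's estimate is

$$Q_0(\mathbf y)=\beta/2+\sum\hat q_i(y_i^2-\epsilon^2).$$

By (5) its bias is at most $\beta/2$ in absolute value. Under any law in $\mathcal M_4$ its variance is $\tau_\epsilon^2\beta^2/4+4\epsilon^2\sum\hat q_i^2\theta_i^2$. We impose their homogeneous variance condition, relation (37) of their report:

$$\sup_\Theta\ \epsilon^2\sum\hat q_i^2\theta_i^2=o(\beta^2).\tag{6}$$

The maximum risk of $Q_0$ is then asymptotic to their minimax pseudo-risk,

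$$R_Q(\epsilon)=\frac{\beta^2(1+\tau_\epsilon^2)}4=\frac{\langle q,x\rangle^2}{4(1+\tau_\epsilon^2)}.\tag{7}$$

Taking $\theta^2=x$ in (6) gives $\sum x_i^3=o(\epsilon^6)$, so

$$\max_i x_i=o(\epsilon^2).\tag{8}$$

**Theorem 2** *Let $\Theta$ and $Q$ be as above, and assume (3) and (6). Let $\bar R_d(\epsilon)$ be the minimax risk among all measurable estimates when $\theta\in\Theta$ and the noise law ranges over $\mathcal M_d$. As $\epsilon\to0$,*

$$\bar R_d(\epsilon)\sim R_Q(\epsilon)\qquad\text{for }4\le d\le11,$$

*whereas for $12\le d\le\infty$,*

$$\lambda(r)\le\liminf\frac{\bar R_d(\epsilon)}{R_Q(\epsilon)}\le\limsup\frac{\bar R_d(\epsilon)}{R_Q(\epsilon)}<1.$$

The estimate $Q_0$ gives the upper bound for $d\le 11$. The lower bounds are proved in Section 3 and the strict improvement in Section 4.

An infinite sum $\sum w_i(y_i^2-\epsilon^2)$ with $w\in l_2$ is understood as a limit of partial sums, along a subsequence on which the tail norms of $w$ are summable. It then converges almost surely and in $L_2$ under every law in $\mathcal M_4$, and in $L_6$ under every law in $\mathcal M_{12}$.

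# 3 Least Favorable Noise

Write $\phi$ for the standard normal density and $\gamma$ for the standard Gaussian law on $\mathbb R^n$. Put

$$\operatorname{hm}(a,b)=\frac{2ab}{a+b},\qquad \operatorname{hm}(0,0)=0.$$

On $[0,\infty)^2$ this function is homogeneous, bounded by $2\min(a,b)$, and nondecreasing and 2-Lipschitz in each argument. If a label $\ell=\pm1$ is chosen by a fair coin and the data have density $F_\ell$, the Bayes risk for estimating $\ell$ is $\int\operatorname{hm}(F_+,F_-)$.

For one observation from $N(\ell\tau,1)$, the best affine estimate of $\ell$ has risk $1/(1+\tau^2)$. We first show that knowledge of five moments does not allow a better guarantee.

**Lemma 2** *Let $0<\tau\le1$ and $0<\kappa<1$. There is a smooth, compactly supported probability density $p$ with the same first five moments as $N(\tau,1)$ and with*

$$\int\operatorname{hm}(p(t),p(-t))\,dt\ge\frac{1-\kappa}{1+\tau^2}.$$

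Next, such a distribution can be imposed on a quadratic form in the noise while keeping eleven-wise independence.

**Lemma 3** *Let $A$ run through a sequence of symmetric matrices with $2\operatorname{tr}A^2=1$ and $\|A\|_{op}\to0$, and put $U(z)=z^TAz-\operatorname{tr}A$. Let $\psi\ge0$ be a fixed bounded continuous function with*

$$E\,\psi(Z)Z^j=EZ^j,\qquad j=0,\dots,5.$$

*There are laws in $\mathcal M_{11}$ whose densities $D$ with respect to $\gamma$ satisfy*

$$D\le\max(2,\sup\psi),\qquad E_\gamma|D-\psi(U)|\to0.$$

*If also $\sum_uA_{uu}^2\to0$, these laws can be taken in $\mathcal I_{11}$.*

Now consider a sequence of problems with data $y=\theta+z\in\mathbb R^n$. In each we are given orthonormal vectors $e_i$ and numbers $\xi_i\ge0$. A fair coin chooses the label $\ell$.

- If $\ell=-1$, then $\theta=0$ and $z\sim P_-$.
- If $\ell=1$, then $\theta=\sum\pm\sqrt{\xi_i}\,e_i$ with independent fair signs, and $z\sim P_+$ independently of the signs.

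Put $A=\sum\xi_ie_ie_i^T/(\sqrt2\|\xi\|)$.

**Theorem 3** *Suppose $\|\xi\|^2\to8\tau^2$ with $0<\tau\le1$, and $\max\xi_i\to0$. For each $\kappa\in(0,1)$ there are $P_\pm\in\mathcal M_{11}$, with uniformly bounded densities relative to $\gamma$, for which the Bayes risk of estimating $\ell$ is at least*

$$\frac{1-\kappa}{1+\tau^2}-o(1).$$

*If $\sum_uA_{uu}^2\to0$, we may take $P_\pm\in\mathcal I_{11}$. For $P_\pm=\gamma$, the Bayes risk tends to $e^{-\tau^2/2}E\operatorname{sech}(\tau Z)$.*

**Proof.** Take $p$ from Lemma 2 and put $\psi(t)=p(t+\tau)/\phi(t)$. Both $\psi$ and $\psi(-\,\cdot)$ are Lipschitz and meet the conditions of Lemma 3. Let $P_+$ and $P_-$ be the respective laws supplied by that lemma, with densities $D_\pm$.

For every choice of signs in $\theta$,

$$U(\theta+z)-U(z)=\|\xi\|/\sqrt2+2\theta^TAz,\qquad\|A\theta\|^2\le\tfrac12\max\xi_i.$$

Since $\|\xi\|/\sqrt2\to2\tau$, it follows that

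$$E_\gamma\,\big|D_+(z)-\psi(U(\theta+z)-2\tau)\big|\to0$$

uniformly in the signs. Change variables to $y=\theta+z$ and average over the signs. Up to $o(1)$ in $L_1(\gamma)$, the two densities of the data are

$$F_-(y)=\psi(-U(y)),\qquad F_+(y)=\psi(U(y)-2\tau)\,\Lambda(y),$$

where

$$\Lambda(y)=\prod_ie^{-\xi_i/2}\cosh\big(\sqrt{\xi_i}\langle e_i,y\rangle\big).$$

We have $|\log\cosh t-t^2/2+t^4/12|\le Ct^6$ for all $t$. Under $\gamma$, this and $\max\xi_i\to0$ give

$$\log\Lambda=\tfrac12\sum\xi_i(\langle e_i,y\rangle^2-1)-\tfrac14\|\xi\|^2+o_P(1)=2\tau U-2\tau^2+o_P(1).$$

By Lindeberg's theorem, $U$ tends in law to $Z$. The $L_1$ errors are negligible in the Bayes risk because $\operatorname{hm}$ is Lipschitz, and $\operatorname{hm}(F_+,F_-)\le2\sup\psi$. The Bayes risk therefore converges to

$$\int\operatorname{hm}\big(\psi(t-2\tau)\phi(t-2\tau),\ \psi(-t)\phi(t)\big)\,dt=\int\operatorname{hm}\big(p(t-\tau),p(\tau-t)\big)\,dt.$$

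Lemma 2 bounds this from below. The same calculation with $\psi=D_\pm=1$ gives the last assertion. ∎

To apply this to Theorem 2, truncate $x$ to finitely many coordinates, changing $\langle q,x\rangle$ and $\|x\|$ by factors $1-o(1)$. Use independent Gaussian noise in the remaining coordinates. After dividing the data by $\epsilon$, Theorem 3 applies with $\xi=x/\epsilon^2$, by (4) and (8).

The signals lie in $\Theta$, and $Q(\theta)=\frac12(1+\ell)\langle q,x\rangle$. Hence

$$\bar R_{11}(\epsilon)\ge\frac{\langle q,x\rangle^2}4\left(\frac{1-\kappa}{1+\tau^2}-o(1)\right)=(1-\kappa-o(1))R_Q(\epsilon).\tag{9}$$

Since $\kappa$ is arbitrary and $\bar R_d$ is nonincreasing in $d$, the first assertion of Theorem 2 follows. Taking $P_\pm=\gamma$ gives the lower bound $\lambda(r)$ for every $d$.

# 4 An Estimate of Degree Six

The bias of $Q_0$ is $\beta b/2$, where

$$b=b(\theta)=1-2\langle q-\hat q,\theta^2\rangle/\beta\in[-1,1].$$

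Its risk is near the maximum only when $|b|$ is near one. We correct $Q_0$ by a cubic function of a second quadratic statistic, whose mean indicates which extreme holds.

Call a family of weights $h=h(\epsilon)\in l_2$ *suitable* if $\langle h,x\rangle=1$ and

$$\epsilon^2\|h\|+\sup_\Theta|\langle h,\theta^2\rangle|=O(1),\qquad\epsilon^2\max_i|h_i|+\sup_\Theta\epsilon^2\sum h_i^2\theta_i^2\to0.$$

Put

$$s=\frac1{\sqrt8\,\epsilon^2\|h\|},\qquad T=s\Big(2\sum h_i(y_i^2-\epsilon^2)-1\Big),\qquad c=c(\theta)=2\langle h,\theta^2\rangle-1.$$

Then $ET=sc$. The number $s$ is bounded away from zero, and $s\le\tau_\epsilon$ by Cauchy–Schwarz. For a fixed $\alpha>0$, define

$$Q_1=Q_0-\tfrac12\alpha\beta\,(T^3-3T).$$

**Lemma 4** *Assume (4)–(6), $\tau_\epsilon\to\tau$, and that $h$ is suitable. Uniformly over $\Theta$ and $\mathcal M_{12}$,*

$$\frac4{\beta^2}E(Q_1-Q)^2=\tau^2+b^2-2\alpha s^3c^2(3+bc)+\alpha^2K(sc)+o(1),\tag{10}$$

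*where $K(\mu)=6+18\mu^2+9\mu^4+\mu^6$.*

We obtain suitable weights from DN's estimate for a lower noise level. Let $\hat q'$ and $\beta'$ correspond to the level $\rho\epsilon$. By Lemma 1 we can fix $\rho>0$ so that $\beta'\le\beta/9$ for small $\epsilon$. Take

$$h=\frac{\hat q'-\hat q}{\langle\hat q'-\hat q,x\rangle}.$$

By (5), the functions

$$B(x')=\langle q-\hat q,x'\rangle/\beta,\qquad B'(x')=\langle q-\hat q',x'\rangle/\beta$$

map $\mathbf X$ into $[0,1]$ and $[0,1/9]$ respectively, and $B(x)=1$. The denominator of $h$ is thus at least $8\beta/9$, and

$$|\langle h,x'\rangle-B(x')|=\frac{|B(x')B'(x)-B'(x')|}{1-B'(x)}\le\frac18.$$

Together with (4), (6) and (8) at both noise levels, this shows that $h$ is suitable. It also gives $|b+c|\le1/4$, whence $|c|\le5/4$ and $3+bc\ge7/4$.

If $|b|\ge3/4$, then $c^2\ge1/4$. Otherwise $b^2\le9/16$. In either case (10) is at most

$$\tau^2+\max\left(\tfrac9{16},\ 1-\tfrac78\alpha s^3\right)+\alpha^2K(5s/4)+o(1).$$

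For a sufficiently small fixed $\alpha$, the limit superior is below $1+\tau^2$. In view of (7), Theorem 2 is proved.

# 5 Ellipsoids and Sampled Data

Use the functions $\varphi_{2j-1}(t)=\pi^{-1/2}\sin jt$ and $\varphi_{2j}(t)=\pi^{-1/2}\cos jt$. Below, $j=\lceil i/2\rceil$ is the frequency belonging to index $i$. In terms of the coefficients $\theta_i=\int f\varphi_i$, the problem of the introduction has

$$q_i=j^{2k},\qquad\Theta=\Big\{\theta:\sum a_i\theta_i^2\le1\Big\},\qquad a_i=j^{2m}.$$

**The weights.** Put $\hat q_i=(q_i-\beta a_i)_+$ and $x=8\epsilon^4\hat q/\beta$, with $\beta$ the unique solution of $\sum a_ix_i=1$. Since $q_i-\hat q_i=\min(q_i,\beta a_i)$, relations (4) and (5) hold.

Write $M=4m+1$ and $\beta=J^{2k-2m}$, so that $J\to\infty$ is the cutoff frequency. Riemann sums give

$$\sum a_i\hat q_i\sim\frac{2r\beta J^M}{M(2-r)},\qquad\|\hat q\|^2\sim\frac{2r^2\beta^2J^M}{M(1-r)(2-r)}.$$

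Consequently

$$\epsilon^4J^M\to\frac{M(2-r)}{16r},\qquad\tau_\epsilon^2\to\frac r{1-r},\tag{11}$$

and $R_Q(\epsilon)$ is asymptotic to the right side of (1). As $m\le2k$,

$$\sup_\Theta\epsilon^2\sum\hat q_i^2\theta_i^2\le\epsilon^2J^{4k-2m}=O(\beta^2J^{-1/2}).$$

Thus (6) and (8) hold.

**An explicit gain.** Take $h_i=a_i$ for $j\le2^{1/M}J$, and $h_i=0$ otherwise. Then $\langle h,x\rangle=1$, and $S=\langle h,\theta^2\rangle$ lies in $[0,1]$. Also $\epsilon^2\max h_i=O(J^{-1/2})$ and $\|h\|^2\sim4J^M/M$. Hence $h$ is suitable, and by (11) we may replace $s$ in (10) by its limit, given by

$$s^2=\frac r{4-2r}.$$

Here $B=\sum a_i\theta_i^2\min\{1,(j/J)^{2k-2m}\}$. With $\zeta=2^{-r/2}$, the minimum is at least $\zeta$ on the support of $h$ and at most $\zeta$ off it. So $B\ge\zeta S$ and $1-B\ge(1-\zeta)(1-S)$. Multiplying these inequalities gives

$$1-b^2\ge\zeta(1-\zeta)(1-c^2)\ge\frac r5(1-c^2).$$

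Choose $\alpha=2s^3/K(s)$. Since $3+bc\ge2$ and $K(sc)\le K(s)$, expression (10) is at most

$$1+\tau^2-\frac{4s^6}{K(s)}-\left(\frac r5-\frac{8s^6}{K(s)}\right)(1-c^2)+o(1).$$

The coefficient in parentheses is positive, because $s^2\le r/3$ and $K\ge6$. For $r<1/2$ we have $K(s)<9.3$ and $1-r\ge(1-r/2)^3$, so that $(1-r)s^6\ge r^3/64$. Dividing by $1+\tau^2=1/(1-r)$, we find

$$\limsup\frac{\sup_\Theta E(Q_1-Q)^2}{R_Q(\epsilon)}\le1-\frac{4(1-r)s^6}{K(s)}\le1-\frac{r^3}{150}.\tag{12}$$

**Upper bounds for samples.** Set $\epsilon^2=2\pi\sigma^2/n$, so that $J\asymp n^{2/M}=o(n)$. For $j<n/2$, the vectors $e_i=\sqrt{2\pi/n}\,(\varphi_i(t_u))_u$ are orthonormal. Define

$$\tilde y_i=\frac{2\pi}n\sum_u\varphi_i(t_u)v_u=\tilde\theta_i+\epsilon\langle e_i,z\rangle.$$

DN's Lemma 4 states that, for these indices,

$$\sup_{\mathcal F_m}|\tilde\theta_i-\theta_i|\le C_mn^{-m}.\tag{13}$$

We use the estimates $Q_0(\tilde{\mathbf y})$ and $Q_1(\tilde{\mathbf y})$. They are polynomials in $\mathbf v$ of degrees two and six. Their risks under $\mathcal M_4$ and $\mathcal M_{12}$, respectively, may therefore be computed under independent Gaussian noise.

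Couple them to the sequence model by $y_i=\theta_i+\epsilon\langle e_i,z\rangle$. Each of the weight sequences $w=\hat q/\beta$ and $w=h$ is $O(J^{2m})$ and is supported on $O(J)$ indices. On those indices, $\|\tilde{\mathbf y}-\mathbf y\|=O(J^{1/2}n^{-m})$, and $\|\mathbf y\|$ is bounded in every $L_p$. Since $m\ge2$,

$$\sum w_i(\tilde y_i^2-y_i^2)=O(J^{2m+1/2}n^{-m})=O(n^{1-m})\to0$$

in every $L_p$, uniformly over $\mathcal F_m$. Sampling thus changes $Q_0$ and $Q_1$ by $o(\beta)$ in $L_2$. The upper bounds in Theorem 1(a) and (b) follow from (7) and (12).

**Lower bounds for samples.** The functions $f=\sum\pm\sqrt{x_i}\,\varphi_i$ belong to $\mathcal F_m$. For them,

$$\mathbf v/\sigma=\sum\pm\sqrt{\xi_i}\,e_i+z,\qquad\xi=x/\epsilon^2,$$

which is the setting of Theorem 3. The sine and cosine at each frequency have equal weights, so $A$ has a constant diagonal. Its rank is at most $2J$, and therefore

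$$\sum_uA_{uu}^2=\frac{(\operatorname{tr}A)^2}n\le\frac Jn\to0.$$

The noise laws may thus be taken in $\mathcal I_{11}$, and (9) holds for $R_{11}(n)$. Independent noise gives the bound $\lambda(r)$ as before. Parts (a) and (b) of Theorem 1 are proved.

# 6 Comparison: Three-wise Independence

For $d\le3$ the variance of a quadratic statistic is no longer controlled, and the rate changes. Put $L=\lfloor n^{1/(2m+1)}\rfloor$. Part (c) of Theorem 1 says that the risk is of order $L^{4k-4m}$.

**Upper bound over $\mathcal M_2$.** The frequencies $2^l\le j<2^{l+1}$ contribute an amount $Q^{(l)}\le\mu_l=2^{l(2k-2m)}$ to $Q$. Estimate it by

$$\hat Q^{(l)}=\min\Big(\mu_l,\ \sum q_i\tilde y_i^2\Big),$$

where the sum is over this band. Factoring a difference of squares and using the triangle inequality gives

$$|\hat Q^{(l)}-Q^{(l)}|\le2\sqrt{\mu_l}\,\Big(\sum q_i(\tilde y_i-\theta_i)^2\Big)^{1/2}.$$

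By (13), the right side has $L_2$ norm $O(n^{-1/2}2^{l(2k-m+1/2)})$. Sum the estimates over the bands with $2^l\le L$. As $m\le2k$, their total error is $O(L^{2k-2m})$ in $L_2$. The omitted frequencies contribute at most $L^{2k-2m}$.

**Lower bound over $\mathcal I_3$.** We need a way to make one-dimensional marginals exactly normal.

**Lemma 5** *Let $\chi$ be a bounded even probability density with respect to $N(0,1)$, and let $e$ be a unit vector. There is a density $\tilde\chi\le2\sup\chi$ with respect to $\gamma$ under which each coordinate is standard normal, and*

$$E_\gamma\Big(\sqrt{\tilde\chi(z)}-\sqrt{\chi(\langle e,z\rangle)}\Big)^2\le C_\chi\sum_ue_u^4.$$

Form $L$ blocks of $n_0=\lfloor n/L\rfloor\asymp L^{2m}$ consecutive design points. Any remaining points carry independent Gaussian noise and no signal. On the interval of block $l$, place a rescaled copy $g_l$ of a fixed nonzero smooth function supported in $(0,1)$. Choose its height so that the samples of $g_l/\sigma$ form a unit vector $e$, the same in each block. The height is of order $n_0^{-1/2}$, and $\sum e_u^4=O(1/n_0)$.

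For a small fixed $a>0$, all the functions $f=a\sum\pm g_l$ lie in $\mathcal F_m$. They share a value $Q(f)=\Delta\asymp L^{2k-2m}$.

Let $\chi_1\phi$ and $\chi_0\phi$ be the uniform densities on $[-a,a]$ and $[-2a,2a]$. Adding a random $\pm ae$ to a block with law $\chi_1(\langle e,\cdot\rangle)\gamma$ produces exactly the law $\chi_0(\langle e,\cdot\rangle)\gamma$. With $\Gamma=2\max(\sup\chi_0,\sup\chi_1)$, define for $i=0,1$

$$P_i=\frac1\Gamma(\tilde\chi_i\gamma)^{\otimes L}+\Big(1-\frac1\Gamma\Big)\Big(\frac{\Gamma-\tilde\chi_i}{\Gamma-1}\,\gamma\Big)^{\otimes L}.$$

These laws belong to $\mathcal I_3$. Indeed, given three coordinates, at most one block contains more than one of them. A coordinate that is alone in its block is standard normal and independent of the other two under both mixture components. On any single block, the mixture is exactly $\gamma$.

Pair $f=0$ with $P_0$, and the random-sign $f$ with $P_1$. Squared Hellinger distance is subadditive over products, and $L/n_0\to0$. By Lemma 5, the first components of the two data laws are therefore at total variation distance $o(1)$. The data laws overlap in mass at least $1/\Gamma-o(1)$, so

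$$R_3(n)\ge\frac{\Delta^2}4\Big(\frac1\Gamma-o(1)\Big).$$

This completes the proof of Theorem 1.

# 7 Appendix: Proofs

We use hypercontractivity in the following form (O'Donnell, 2014, Chapters 9 and 11). A polynomial $g$ of degree $l$ in independent standard normal variables, or in independent fair signs, satisfies $\|g\|_p\le(p-1)^{l/2}\|g\|_2$ for $p\ge2$. The case $p=4$ and Hölder's inequality give

$$\|g\|_2\le3^l\|g\|_1.\tag{14}$$

The monic Hermite polynomials orthogonal under $N(0,1)$ are denoted by $H_j$.

## 7.1 Proof of Lemma 1

The set $\mathbf X$ is bounded and convex. It is closed because $\Theta$ is weakly closed, so it is weakly compact. On $\mathbf X$ we have $|\langle q,x-x'\rangle|\le\omega(\|x-x'\|)$. The affine function $\langle q,\cdot\rangle$ is thus norm continuous on $\mathbf X$, and hence weakly continuous there. Consequently

$$\frac{\langle q,x\rangle^2}{8\epsilon^4+\|x\|^2}$$

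attains a positive maximum at some $x\in\mathbf X$.

Differentiation along the segment from $x$ to $x'$ gives $\langle q-\hat q,x'-x\rangle\le0$. Also $\langle q-\hat q,x\rangle=\beta$ by (4). Taking for $x'$ the vector $x$ with coordinate $i$ set to zero gives $(q_i-\hat q_i)x_i\ge0$. Thus $\hat q\le q$, and (5) follows.

The number $\tau_\epsilon$ maximizes $\omega(\sqrt8\epsilon^2t)^2/(1+t^2)$ over $t>0$, and $\langle q,x\rangle=\omega(\|x\|)$. By (3) and the boundedness of $\omega$, we have $\omega(\delta)\le C\delta^r$ for all $\delta$. After division by $c_0^2(\sqrt8\epsilon^2)^{2r}$, the function being maximized therefore converges uniformly to $t^{2r}/(1+t^2)$. This limit vanishes at zero and infinity and has its unique maximum at $\tau$. Both asymptotic assertions follow.

## 7.2 Proof of Lemma 2

Put $t_0=\sqrt{3+\tau^2}$, and define

$$\nu=\frac2{t_0^2}\,\delta_0+\frac{1+\tau^2}{2t_0^2}(\delta_{t_0}+\delta_{-t_0}),\qquad d\nu_+=\Big(1+\frac{\tau t}{1+\tau^2}\Big)d\nu.$$

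The measure $\nu_+$ is a probability measure, because

$$(1+\tau^2)^2-\tau^2t_0^2=1-\tau^2\ge0.$$

Its first four moments are

$$\tau,\qquad1+\tau^2,\qquad3\tau+\tau^3,\qquad3+4\tau^2+\tau^4.$$

The first three agree with those of $N(\tau,1)$, and the fourth is smaller by $2\tau^2$. Hence $\int g^2d\nu_+\le Eg(\tau+Z)^2$ for every polynomial $g$ of degree at most two.

Let $p_0$ be the convolution of $\nu_+$ with a smooth even probability density of small support. If the support is small enough, the three resulting bumps are disjoint, and

$$\int\operatorname{hm}(p_0(t),p_0(-t))\,dt=\int\Big(1-\frac{\tau^2t^2}{(1+\tau^2)^2}\Big)d\nu=\frac1{1+\tau^2}.\tag{15}$$

On polynomials of degree at most five, consider the functional

$$\mathcal S(g)=Eg(\tau+Z)-(1-\kappa)\int gp_0.$$

With $\nu_+$ in place of $p_0$, the form $g\mapsto\mathcal S(g^2)$ is positive definite on polynomials of degree at most two. It remains so when the smoothing is sufficiently narrow.

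We claim that $\mathcal S(g)=\int gp_1$ for some smooth, compactly supported $p_1\ge0$. The functionals of this form make up a convex cone in a six-dimensional space. If $\mathcal S$ lay outside it, separation would give a nonzero $g$ of degree at most five with $\mathcal S(g)\le0$ and $\int gp_1\ge0$ for every such $p_1$. Then $g\ge0$ on $\mathbb R$, so $g$ is a sum of squares of polynomials of degree at most two. This forces $\mathcal S(g)>0$, a contradiction.

Now $p=(1-\kappa)p_0+p_1$ has the required moments. The integral bound follows from (15), since $\operatorname{hm}$ is homogeneous and nondecreasing.

## 7.3 Proof of Lemma 3

Expectations and norms are under $\gamma$. By Lindeberg's theorem $U$ tends in law to $Z$, and by hypercontractivity each of its moments stays bounded.

*Step 1: $H_j(U)$ is nearly of pure degree $2j$.* We use the concentration of $\|\nabla U\|^2$, as in Nualart and Ortiz-Latorre (2008). The operator $\mathcal L=z\cdot\nabla-\sum_u\partial_u^2$ multiplies each Hermite product $\prod_uH_{l_u}(z_u)$ by its total degree. From $\mathcal LU=2U$ and $tH_j'-H_j''=jH_j$ we get

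$$(\mathcal L-2j)H_j(U)=(2-\|\nabla U\|^2)H_j''(U).$$

Here $\|\nabla U\|^2=4z^TA^2z$ has mean $2$ and variance $32\operatorname{tr}A^4\to0$. By hypercontractivity the right side tends to zero in $L_2$. Since the eigenvalues of $\mathcal L$ are integers, $H_j(U)$ is within $o(1)$ of the span of the Hermite products of total degree $2j$.

Suppose also that $\sum A_{uu}^2\to0$. For any polynomial $F$, the Hermite products having some $l_u\ge2$ contribute at most $\frac12\sum_u\|\partial_u^2F\|_2^2$ to $\|F\|_2^2$. We have

$$\partial_u^2H_j(U)=2A_{uu}H_j'(U)+4(Az)_u^2H_j''(U),$$

where $(Az)_u\sim N(0,(A^2)_{uu})$. Therefore

$$\sum_u\|\partial_u^2H_j(U)\|_2^2\le C_j\Big(\sum_uA_{uu}^2+\operatorname{tr}A^4\Big)\to0.$$

In this case $H_j(U)$ is within $o(1)$ of the span of products of $2j$ distinct coordinates.

*Step 2: the constraints nearly hold.* We treat the two assertions together.

- For $\mathcal M_{11}$, let $\mathcal G$ be the trivial $\sigma$-field, and let $\mathcal V$ be the space of polynomials of degree at most 11.
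- For $\mathcal I_{11}$, let $\mathcal G$ be generated by the $|z_u|$. Let $\mathcal V$ be the space of polynomials of degree at most 11 in the signs of the $z_u$, with bounded $\mathcal G$-measurable coefficients. It contains every bounded measurable function of eleven coordinates, and it is orthogonal to products of twelve or more distinct coordinates.

Let $\Pi$ be the orthogonal projection onto the closure of $\mathcal V$. In either case, Step 1 gives $\|\Pi H_j(U)\|_2\to0$ for each $j\ge6$.

The Hermite expansion of $\psi-1$ contains only terms with $j\ge6$. The remainder after finitely many terms is continuous and of polynomial growth. Its mean square at $U$ thus converges to its mean square at $Z$, which can be made arbitrarily small. Hence

$$G=\Pi(\psi(U)-1)\to0\quad\text{in }L_2.$$

*Step 3: making the constraints exact.* This adapts the duality argument that O'Donnell and Zhao (2018) use on the Boolean cube. Put $\eta=3^{11}E(G^2\mid\mathcal G)^{1/2}$, so that $E\eta\to0$. For $g\in\mathcal V$, Cauchy–Schwarz and (14), both applied conditionally on $\mathcal G$, give

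$$|E(\psi(U)-1)g|=|EGg|\le E\,\eta|g|.$$

By the Hahn–Banach theorem in $L_1(\eta\,d\gamma)$, there is a measurable $w$ with $|w|\le\eta$ and

$$E(\psi(U)-1-w)g=0,\qquad g\in\mathcal V.$$

Define

$$D=\frac{\psi(U)+\eta-w}{1+\eta}.$$

Then $0\le D\le\max(2,\sup\psi)$, and $|D-\psi(U)|\le(2+\sup\psi)\eta$. If $g\in\mathcal V$, then also $g/(1+\eta)\in\mathcal V$, so

$$E(D-1)g=E\Big[(\psi(U)-1-w)\frac g{1+\eta}\Big]=0.$$

Thus $D\gamma$ is a probability law that agrees with $\gamma$ on $\mathcal V$. It belongs to the required class.

## 7.4 Proof of Lemma 4

The squared error has degree twelve in the noise, so we may assume the noise is independent Gaussian. Put

$$W=\frac1{4\epsilon^2}\sum x_i(z_i^2-1),\qquad V=2s\epsilon^2\sum h_i(z_i^2-1).$$

By (6) and suitability, the terms linear in $z$ are negligible. Uniformly over $\Theta$, and in every $L_p$,

$$2(Q_0-Q)/\beta=b+W+o(1),\qquad T=sc+V+o(1).$$

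We have $EW^2=\tau_\epsilon^2$, $EV^2=1$ and $EWV=s\langle h,x\rangle=s$. The coefficient sequences of $W$ and $V$ are bounded in $l_2$, and their largest entries tend to zero by (8) and suitability. Every joint cumulant of order at least three therefore tends to zero. So each joint moment differs by $o(1)$ from that of a centered Gaussian pair with the same covariance.

For such a pair, the identity

$$H_3(\mu+V)=H_3(V)+3\mu H_2(V)+3\mu^2V+\mu^3$$

gives

$$EH_3(\mu+V)=\mu^3,\qquad E\,WH_3(\mu+V)=3s\mu^2,\qquad EH_3(\mu+V)^2=K(\mu).$$

Expanding $E(b+W-\alpha H_3(sc+V))^2$ yields (10). The error is uniform because $b$ and $sc$ are bounded and $(W,V)$ does not depend on $\theta$.

## 7.5 Proof of Lemma 5

Write $\chi$ for $\chi(\langle e,z\rangle)$. Let $\mathcal G$ be generated by the $|z_u|$, and put $w=E(\chi\mid\mathcal G)$. Define $\tilde\chi=\chi/w$ where $w\ge1/2$, and $\tilde\chi=1$ elsewhere.

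Then $\tilde\chi\le2\sup\chi$, $E(\tilde\chi\mid\mathcal G)=1$, and $\tilde\chi(-z)=\tilde\chi(z)$. Under $\tilde\chi\gamma$, each coordinate is symmetric and its absolute value has the law of $|Z|$. It is therefore standard normal.

Let $\varsigma_u$ be fair signs, independent of each other and of $z$. Then

$$Ew^2=E\,\chi\Big(\sum e_uz_u\Big)\chi\Big(\sum\varsigma_ue_uz_u\Big).$$

Given the signs, the two arguments are jointly standard normal with correlation $\varrho=\sum\varsigma_ue_u^2$. Since $\chi$ is even, its Hermite expansion bounds the conditional expectation by $1+\varrho^2\operatorname{Var}\chi$. Hence

$$\operatorname{Var}w\le\operatorname{Var}\chi\cdot\sum e_u^4.$$

Finally, conditioning on $\mathcal G$ and applying Chebyshev's inequality,

$$E(\sqrt{\tilde\chi}-\sqrt\chi)^2\le E(\sqrt w-1)^2+\tfrac32P(w<1/2)\le7\operatorname{Var}w.$$
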